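\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\I}{\mathrm{I}}
\newcommand{\hw}{\hat w}
\newcommand{\OV}{O_{\mathcal V}}
\newcommand{\rem}{\medskip\noindent\textbf{Remark:} }

\title{Iterative Weighted Majority Voting Takes\\
$\Theta(MN^2)$ Iterations in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative weighted majority voting (IWMV), proposed by Li and Yu, aggregates
crowdsourced labels by alternately taking a weighted vote and weighting each
worker by her agreement with the outcome. Its main attraction is speed. We
determine how many iterations it can need: with $M$ workers and $N$ items, the
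worst case is $\Theta(MN^2)$, provided that $M$ and $N$ exceed a fixed power of
$\ln(MN)$. The upper bound comes from a standard potential argument. Our main
result is that this bound is attained, up to a constant factor, on complete data
and from the usual majority vote start. This holds for any number of classes and
for a broad family of weight functions, including the log-odds. The late
iterations can matter: binary IWMV can agree with majority voting on 99\% of the
items for $\Omega(MN^2)$ iterations and finish by contradicting it on 99\% of
them. A quadratic lower bound survives independent noise in every label.
\end{abstract}

\section{Introduction}

In crowdsourcing, each item is labeled by several workers of unknown quality.
Good labels would reveal the good workers, and knowing the good workers would
give good labels. Since \citet{DS79}, the usual response to this circularity
has been to alternate between the two estimates until they settle.

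The IWMV algorithm \citep{LYZ13,LY14} is among the simplest methods of this kind.
It starts from majority voting, computes the fraction $\hw_i$ of worker $i$'s
labels that agree with the current result, and votes again with weights
$L\hw_i-1$, where $L$ is the number of classes. \citet{LY14} bound the error rate
of the first reweighted vote and observe fast convergence in experiments. They
express the running time as the cost of one iteration times the number of
iterations, and leave the second factor as a parameter. We ask how large that
factor can be.

Statistical analyses of related methods assume a model for the workers and a
sufficiently good start. They show that a few iterations then give a small error
rate \citep{ZCZJ16,LZ16}. They do not address the stopping time on an arbitrary
data matrix.

The closest work on stopping times lies outside crowdsourcing. For a complete
binary data matrix $Z$, IWMV is the map $y\mapsto\sign(Z^\top Zy)$. This is a
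synchronous Hopfield network with Hebbian couplings and the diagonal retained.
It is also the $\ell_1$ principal component iteration of \citet{Kwak08}, whose
finite termination is studied by \citet{Yang23}. Potential arguments bound the
convergence time of threshold networks in terms of their integer couplings
\citep{GFP85,Floreen91}, and that of $k$-means in terms of the size of a grid
containing the data \citep{HS05}. Superpolynomial lower bounds are known for
symmetric networks \citep{GO81,HL88} and for $k$-means with many centers
\citep{AV06,Vattani11}. Those examples are free to choose large couplings or
coordinates, whereas here each entry of the data is a single vote.

Our contributions are the following.
\begin{enumerate}
\item We construct complete data on which IWMV takes $\Omega(MN^2)$ iterations.
This matches the potential bound, with constants independent of $L$.
\item We prove the same lower bound for every weight function that is smooth,
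positive and of positive slope on the accuracies from $0.6$ to $0.8$. This covers
the log-odds variant IWMV.log, which is the EM algorithm with hard assignments
for the Homogeneous Dawid-Skene model with balanced classes.
\item We show that stopping early can change almost the whole output, and that
the worst case under a root mean square tolerance $\theta$ is
$\Theta(\theta^{-2})$ iterations.
\item We give a model with at most $N$ workers, at most $N$ items and independent
noisy labels under which IWMV takes $\Omega(N^2)$ iterations with probability
at least $0.99$.
\end{enumerate}

We know of no earlier superlinear lower bound for IWMV, and of no earlier proof
that the potential bound for $y\mapsto\sign(Z^\top Zy)$ is tight on sign matrices.
Like the lower bounds cited above, ours uses a chain of gadgets, each driving a
faster one. The gadgets are discrete versions of the ring model of \citet{BBS95}.
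They are linked by multiplication of angles, an idea that also underlies
Nesterov's Chebyshev--Rosenbrock function \citep[see][]{GO12}. The new point is
that the whole chain wastes only a constant factor of the potential. A constant
factor lost at each link would give a smaller power of $MN^2$.

\section{Background and formulation}\label{sec:setting}

We follow the notation of \citet{LY14}. There are $M$ workers, $N$ items and
$L\ge2$ classes. The entry $Z_{ij}$ of the data matrix is the label that worker $i$
gave to item $j$, or $0$ if she gave none. The matrix is \emph{complete} if it has
no zero entry. Worker $i$ supplies $r_i\ge1$ labels, and we put $r=\max_i r_i$ and
$E=\sum_i r_i$.

\subsection{The iteration}

Let $g$ be a \emph{weight function}. The \emph{$g$-iteration} starts from the
majority vote $y^1_j=\argmax_h\sum_i\I(Z_{ij}=h)$ and continues with
\begin{equation}\label{eq:iter}
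\hw_i^t=\frac1{r_i}\sum_{j}\I(Z_{ij}=y_j^t),\qquad
y_j^{t+1}=\argmax_{h}\sum_{i}g(\hw_i^t)\,\I(Z_{ij}=h).
\end{equation}
Here $h$ ranges over the classes, and ties are broken by a fixed order of the
classes. IWMV has $g(w)=Lw-1$, and IWMV.log has $g(w)=\ln\frac{(L-1)w}{1-w}$.
Multiplying $g$ by a positive constant changes nothing.

We call the first two classes $+1$ and $-1$, and set $\sign(0)=+1$. For $L=2$,
IWMV reads
\begin{equation}\label{eq:binary}
y^1=\sign(Z^\top\mathbf 1),\qquad
y^{t+1}=\sign\big(Z^\top \mathrm{diag}(1/r_i)\,Zy^t\big).
\end{equation}

\subsection{Performance metric}

The \emph{number of iterations} is
\[
T=\min\{t\ge1: y^{t+1}=y^t\},
\]
and $y^T$ is the output. If $\hw^{t+1}=\hw^t$, then $y^{t+2}=y^{t+1}$, so
$T\le t+1$.

Section~\ref{sec:main} states the bounds on $T$, and Section~\ref{sec:cases} derives
their consequences. Section~\ref{sec:gear} describes the slow data.
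The theorems are proved in the appendices.

\section{Bounds on the number of iterations}\label{sec:main}

\subsection{Some quantities of interest}

Suppose that $g'\ge\kappa>0$ on an interval $U$, and let $G$ be an antiderivative
of $g$. The upper bound depends on
\[
V=\frac2\kappa\Big(\sup_U G-\inf_U G\Big).
\]
For IWMV we take $U=[0,1]$, $\kappa=L$ and $G(w)=(Lw-1)^2/(2L)$, so that
$V=(1-1/L)^2$. For IWMV.log we take $U=(0,1)$ and $\kappa=4$, and $G(w)$ is the
Kullback-Leibler divergence of Bernoulli$(w)$ from Bernoulli$(1/L)$, so that
$V=\frac12\ln L$.

The lower bound uses only the behavior of $g$ at moderate accuracies. For
$\Lambda\ge1$, call $g$ \emph{$\Lambda$-regular} if some positive multiple of it is
twice continuously differentiable and satisfies
\begin{equation}\label{eq:regular}
\Lambda^{-1}\le g\le\Lambda,\qquad \Lambda^{-1}\le g'\le\Lambda,\qquad
|g''|\le\Lambda\qquad\text{on }[0.6,0.8].
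\end{equation}
The IWMV weight is a multiple of $w-1/L$, so it is $10$-regular for every $L$.
The IWMV.log weight is $(24+\ln L)$-regular, and $g(w)=w$ is $2$-regular.

\subsection{Main results}

\begin{thm}[Upper bound]\label{thm:upper}
For any data matrix, if all the $\hw_i^t$ lie in $U$, then
\begin{equation}\label{eq:energy}
\sum_{t\ge1}\sum_i r_i\,(\hw_i^{t+1}-\hw_i^t)^2\le VE,
\end{equation}
and $T\le 2+VrE\le 2+VMN^2$.
\end{thm}

\rem The proof is the usual one for maximizing a convex function by repeated
linearization \citep{GFP85,JNRS10}, and we claim no novelty for it. It credits each
iteration with changing the agreement count of one worker by one. To match it,
a typical iteration must make only a bounded number of such changes, while the
estimated accuracies eventually move by a constant on average.

\begin{thm}[Lower bound]\label{thm:lower}
For $\Lambda\ge1$ and $\beta\in(0,1)$ there are $c,C>0$ with the following
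property. Let $L\ge2$, let $g$ be $\Lambda$-regular, and let $M,N\ge2$ satisfy
\begin{equation}\label{eq:range}
\min\{M,N\}\ge C\ln^{10}(MN).
\end{equation}
Then there are a complete data matrix with at most $M$ workers and exactly $N$
items, and a set $S$ of at least $cN$ items, such that the $g$-iteration stops and
\begin{enumerate}
\item[(1)] $y^T$ differs from the majority vote $y^1$ on every item of $S$;
\item[(2)] for each $t\le cMN^2$, $y^t$ differs from $y^1$ on at most $\beta|S|$
items of $S$.
\end{enumerate}
In particular $T>cMN^2$.
\end{thm}

\rem In these examples every $\hw_i^t$ lies in $[0.69,0.76]$, and all weights are
positive and within a factor two of each other. Some condition like
\eqref{eq:range} is necessary. For complete binary data, the labelings
$y^1,\dots,y^T$ are distinct, and each is obtained by applying one threshold
function on $\{\pm1\}^M$ to the columns of $Z$. Hence
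$T\le\min\{2^N,2^{O(M^2)}\}$.

\medskip
Slow convergence does not require the individual labels to be chosen carefully.

\begin{thm}[Independent noisy labels]\label{thm:noisy}
There is $c>0$ such that, for all sufficiently large $N$, there are an assignment
of at most $N$ items to at most $N$ workers and numbers $p_{ij}\in[1/4,3/4]$ with
the following property. If the assigned labels are independent, equal to $+1$ with
probability $p_{ij}$ and to $-1$ otherwise, then binary IWMV has $T>cN^2$ with
probability at least $0.99$.
\end{thm}

\rem A worker's accuracy here depends on the item, as in the misspecification
experiment of \citet{LY14}. The data do not follow the Dawid-Skene model.

\section{Applying the bounds to some typical scenarios}\label{sec:cases}

\subsection{Running until convergence}

\begin{cor}\label{cor:theta}
Under \eqref{eq:range}, the largest number of iterations of IWMV over all data with
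at most $M$ workers and at most $N$ items is $\Theta(MN^2)$, with all constants
independent of $L$. The same holds for IWMV.log, over runs in which its weights
are finite, with constants depending on $L$.
\end{cor}

\begin{proof}
Apply Theorems~\ref{thm:upper} and~\ref{thm:lower} with $\beta=1/2$ and the values
of $V$ and $\Lambda$ given above.
\end{proof}

\rem By \eqref{eq:binary}, the longest transient of $y\mapsto\sign(Z^\top Zy)$ over
sign matrices with at most $n$ rows and columns is $\Theta(n^3)$.

\subsection{Stopping after a fixed number of iterations}

\begin{cor}\label{cor:reverse}
For each $\beta\in(0,1)$ there are $c,C>0$ such that, under \eqref{eq:range}, there
is a complete binary data matrix with at most $M$ workers and at most $N$ items on
which IWMV behaves as follows. For each $t\le cMN^2$, $y^t$ agrees with the majority
vote on at least a fraction $1-\beta$ of the items. The output $y^T$ disagrees with
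it on at least a fraction $1-\beta$.
\end{cor}

\begin{proof}
Let $c_0$ be the constant of Theorem~\ref{thm:lower} for $\Lambda=10$ and $\beta/2$.
Fix an odd $D\ge2/(c_0\beta)$, and take $Z$ and $S$ from that theorem for
$\lfloor M/D\rfloor$ workers and $\lfloor N/D\rfloor$ items. Let $H$ be a $D\times D$
circulant sign matrix whose row and column sums are $1$.

Replace each worker $i$ by $D$ workers $(i,a)$, and each item $j\in S$ by $D$ items
$(j,b)$. Worker $(i,a)$ gives the label $H_{ab}Z_{ij}$ to $(j,b)$, and the label
$Z_{ij}$ to each $j\notin S$. If all copies of each item $j$ carry the label $y_j$,
the inner product of row $(i,a)$ with the labeling is $(Zy)_i$. If all copies of
each worker have the same weight, each item's score is a positive multiple of its
old score. By \eqref{eq:binary} and induction, the new run copies the old one.
The items outside $S$ now form a fraction at most $1/(c_0D)\le\beta/2$, so
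statements (1) and (2) of the theorem give the claim.
\end{proof}

\rem If the majority vote is the truth, the error rate stays below $\beta$ for
$cMN^2$ iterations and ends above $1-\beta$. If its negation is the truth, the
opposite happens. So neither the capped algorithm nor the uncapped one is always
the better choice.

\subsection{Stopping at a tolerance}

\begin{cor}\label{cor:tol}
Consider IWMV with a sufficiently small tolerance $\theta>0$.
\begin{enumerate}
\item[(1)] If it is stopped once
$E^{-1}\sum_i r_i(\hw_i^{t+1}-\hw_i^t)^2<\theta^2$, the largest stopping time over all
data matrices is $\Theta(\theta^{-2})$.
\item[(2)] If it is stopped once $\max_i|\hw_i^{t+1}-\hw_i^t|<\theta$, the stopping
time can be $\exp(\Omega(\theta^{-1/10}))$.
\end{enumerate}
\end{cor}

\begin{proof}
The upper bound in (1) follows from \eqref{eq:energy}. On the data of
Theorem~\ref{thm:lower}, some $\hw_i$ changes by at least $1/N$ at every $t<T-1$.
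For (1), take $M=N=\lfloor\theta^{-2/3}\rfloor$, so that the mean square change is at
least $1/(MN^2)\ge\theta^2$. For (2), take $N=\lfloor1/\theta\rfloor$ and
$M=\lfloor\exp(c'N^{1/10})\rfloor$, with $c'>0$ small enough for \eqref{eq:range}.
\end{proof}

\section{A gear train made of votes}\label{sec:gear}

\subsection{The construction}

Fix $k\ge2$ and a small $\delta>0$. For each \emph{level} $\ell=1,\dots,k$, put
\[
d_\ell=2+\min\{\ell,k+1-\ell\},\qquad \delta_\ell=\delta/d_\ell^2.
\]
Then $\sum_\ell\delta_\ell\le\delta$, and consecutive $\delta_\ell$ differ by a factor
of at most $2$. Level $\ell$ has a set $I_\ell$ of $m_\ell$ workers, a set $J_\ell$ of
$n_\ell$ items, and a normalizing factor $W_\ell>0$. We call these parameters
\emph{admissible} if
\begin{equation}\label{eq:adm}
m_\ell,n_\ell\ge\delta_\ell^{-4},\qquad
n_{\ell+1}\le n_\ell\le3n_{\ell+1},\qquad
m_{\ell+1}\le2m_\ell,\qquad
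|\rho_\ell-\tfrac13|\le\delta_\ell
\end{equation}
whenever the indices are in range, where
\[
\rho_\ell=\frac{W_{\ell+1}m_{\ell+1}n_{\ell+1}^2}{W_\ell m_\ell n_\ell^2}.
\]

Let $\epsilon=10^{-3}$, $\gamma_1=\epsilon/10$, and $\gamma_\ell=0$ for $\ell\ge2$.
Give the items of $J_\ell$ equally spaced angles $\alpha_j$ around the circle.
Give $\lfloor(1+\gamma_\ell)m_\ell/2\rfloor$ workers of $I_\ell$ the angle
$\phi_i=\pi/4$, and the others the angle $\phi_i=-\pi/4$. Define
\begin{equation}\label{eq:mean}
\bar X_{ij}=
\begin{cases}
\dfrac12\sin(\alpha_j-\phi_i), & i\in I_\ell,\ j\in J_\ell,\\[2mm]
\dfrac{3\epsilon}2\,\dfrac{n_{\ell+1}}{n_\ell}\sin(3\alpha_j-\phi_i),
 & i\in I_{\ell+1},\ j\in J_\ell.
\end{cases}
\end{equation}
On these blocks, let the $X_{ij}\in\{\pm1\}$ be independent with means $\bar X_{ij}$.
Elsewhere put $X_{ij}=\bar X_{ij}=0$. Let $W$ be the diagonal matrix with entry
$W_\ell$ on $I_\ell$. We study sequences of labelings that satisfy
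\begin{equation}\label{eq:perturbed}
y^1=\sign(X^\top\mathbf 1),\qquad
y^{t+1}=\sign\big(X^\top W(Xy^t+\xi^t)\big),\qquad
|\xi_i^t|\le\delta_\ell n_\ell\ \ (i\in I_\ell).
\end{equation}
The perturbations $\xi^t$ will absorb the nonlinearity of $g$.

\subsection{Its running time}

\begin{prop}\label{prop:gear}
There is an absolute constant $\delta_0>0$ such that, for $\delta\le\delta_0$ and
admissible parameters, $X$ has the following property with probability at least
$1-\delta$. For every sequence \eqref{eq:perturbed} and every $T$ with
$y^{T+1}=y^T$, there is $S\subseteq J_1$ with $|S|\ge n_1/7$ such that
\begin{enumerate}
\item[(1)] $y^T=-y^1$ on $S$;
\item[(2)] for each $t\le3^k$, $y^t$ differs from $y^1$ on at most $7\delta|S|$ items
of $S$.
\end{enumerate}
In particular $T>3^k$.
\end{prop}

The proof is in Appendix~\ref{app:gear}. The idea is as follows. The items of
$J_\ell$ labeled $+1$ always form nearly a half circle. We view it as a wheel turned
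through an angle $\psi_\ell$. The third harmonic in \eqref{eq:mean} pulls
$\psi_{\ell+1}$ toward $3\psi_\ell$, and it pulls back on $\psi_\ell$. The choice
$\rho_\ell\approx1/3$ makes these two effects equally strong, so a lag passes down the
chain without growing or shrinking. The imbalance $\gamma_1$ drives the first wheel.

Rounding and noise act as friction of order $\delta_\ell$ on wheel $\ell$. Only the
two ends of the chain need to be coarse, so the total friction stays small however
large $k$ is. The train therefore cannot stop before the first wheel has turned by
about $\pi/4$. The last wheel must then have turned by order $3^k$, and it moves by
a bounded angle per iteration. Finally, when $W$ is the identity, $m_\ell n_\ell^2$
can fall from order $MN^2$ to a constant, which makes $3^k$ of order $MN^2$.

\section{Conclusions}

The worst-case number of iterations of IWMV is $\Theta(MN^2)$, and no regular weight
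function improves on the lower bound. A root mean square tolerance gives a number
of iterations independent of the size of the data. An early iterate, however, need
not resemble the fixed point.

These results concern orders of growth. Our constants are very small, and the
examples are far larger than the data sets of \citet{LY14}. We report no experiments,
and the results do not conflict with the speed observed there.

We do not know whether the order $N^2$ in Theorem~\ref{thm:noisy} is the worst
possible for noisy labels. The proof also does not cover EM with soft assignments,
or data from the Dawid-Skene model with an arbitrary task assignment.

\appendix

\section{Proofs of the main theorems}

Theorems~\ref{thm:lower} and~\ref{thm:noisy} use Proposition~\ref{prop:gear}, which
is proved independently in Appendix~\ref{app:gear}.

\subsection{Proof of Theorem~\ref{thm:upper}}

The labeling $y^{t+1}$ maximizes $\sum_i g(\hw_i^t)\sum_j\I(Z_{ij}=y_j)$ over all $y$.
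Comparing it with $y^t$ gives $\sum_i r_i\,g(\hw_i^t)(\hw_i^{t+1}-\hw_i^t)\ge0$. Since
\[
G(w')-G(w)\ge g(w)(w'-w)+\tfrac\kappa2(w'-w)^2\qquad(w,w'\in U),
\]
we obtain
\[
\sum_i r_i\big[G(\hw_i^{t+1})-G(\hw_i^t)\big]
\ge\frac\kappa2\sum_i r_i(\hw_i^{t+1}-\hw_i^t)^2 .
\]
Summing over $t$ proves \eqref{eq:energy}. Each $\hw_i^t$ is a multiple of $1/r_i$, so
each $t$ with $\hw^{t+1}\ne\hw^t$ contributes at least $1/r$ to \eqref{eq:energy}.
Hence $\hw^{t+1}=\hw^t$ for some $t\le1+VrE$, and $T\le t+1$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Scale $g$ so that \eqref{eq:regular} holds. Let $q$ be the least integer with
$q\ge20\Lambda^2$ and $3\mid 2q+1$. We choose, in this order, a small
$\delta\le\min\{\delta_0,\beta/7\}$, a small $\eta$, a large $K$ and a large $C$.
Each depends only on $\Lambda$, $\beta$ and the earlier choices.

\medskip\noindent\textbf{Step 1. Sizes of the levels.}
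Put $R_\ell=\eta^3MN^23^{-\ell}$, and let $k$ be the largest integer with $R_k\ge K^3$.
For large $C$ we have $k\ge2$. Moreover
\begin{equation}\label{eq:k}
3^k>\frac{\eta^3}{3K^3}MN^2,\qquad k+2\le4\ln(MN).
\end{equation}
Define
\[
s_\ell=\min\Big\{R_\ell^{1/3},\ \frac{\eta\min\{M,N\}}{(\ell+2)^2}\Big\},\qquad
(\tilde m_\ell,\tilde n_\ell)=
\begin{cases}
(R_\ell/s_\ell^2,\ s_\ell), & N\le M,\\
(s_\ell,\ \sqrt{R_\ell/s_\ell}\,), & N>M.
\end{cases}
\]
Set $m_\ell=\lfloor\tilde m_\ell\rfloor$, $n_\ell=\lfloor\tilde n_\ell\rfloor$ and
$W_\ell=1$. In both cases $\tilde m_\ell\tilde n_\ell^2=R_\ell$ and
$\tilde m_\ell,\tilde n_\ell\ge s_\ell$.

We claim that $s_\ell\ge2\delta_\ell^{-4}=2\delta^{-4}d_\ell^8$. For the first term of
the minimum this holds for large $K$, since $R_\ell^{1/3}\ge K3^{(k-\ell)/3}$ and
$d_\ell\le k-\ell+3$. For the second it holds for large $C$, by \eqref{eq:range},
\eqref{eq:k} and $d_\ell\le\ell+2\le k+2$.

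Next, $1\le s_\ell/s_{\ell+1}\le2$. In both cases this gives
$1\le\tilde n_\ell/\tilde n_{\ell+1}\le2$ and $\tilde m_{\ell+1}/\tilde m_\ell\le4/3$.
Rounding changes each size by a relative amount at most $\delta_\ell^4$. So the
parameters are admissible, and we fix a matrix $X$ with the property in
Proposition~\ref{prop:gear}.

If $N\le M$, then $\tilde m_\ell\le\eta M\max\{3^{-\ell/3},3^{-\ell}(\ell+2)^4\}$.
If $N>M$, then $\tilde n_\ell\le\eta N\max\{3^{-\ell/3},3^{-\ell/2}(\ell+2)\}$.
In both cases $\tilde n_1\ge\eta N/9$. Hence, for an absolute constant $C_1$,
\begin{equation}\label{eq:sizes}
m_\ell\le\frac{C_1\eta M}{(\ell+2)^2},\qquad
n_\ell\le\frac{C_1\eta N}{(\ell+2)^2},\qquad n_1\ge\frac{\eta N}{10}.
\end{equation}
Write $n=\sum_\ell n_\ell$. For small $\eta$ and large $C$,
\begin{equation}\label{eq:small}
2(2q+1)\sum_\ell m_\ell\le M,\qquad \frac{n+1}N\le\frac1{100\Lambda^2}.
\end{equation}

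\medskip\noindent\textbf{Step 2. A complete data matrix.}
Let $w_-=0.75$. We have $g(0.75)-g(0.7)\ge1/(20\Lambda)\ge g(0.75)/(q+1)$, so there is
$w_+\in[0.7,0.75]$ with
\begin{equation}\label{eq:balance}
(q+1)\,g(w_+)=q\,g(w_-).
\end{equation}
Choose signs $\sigma_1,\dots,\sigma_{2q+1}$, of which $q+1$ are positive.

Each row $i$ of $X$ gives workers $(i,p,a)$ with $1\le p\le2q+1$ and $a=\pm1$. Each
column $j$ gives twin items $(j,b)$ with $b=\pm1$. Worker $(i,p,a)$ labels $(j,b)$
with $\sigma_pX_{ij}$ if $X_{ij}\ne0$, and with $ab$ otherwise.

The remaining $N-2n$ items are \emph{padding}. Split them into three parts of size at
least $0.3N$, and assign one third of the indices $p$ to each part. Worker $(i,p,a)$
gives the label $-1$ to exactly $N-n-\lceil w_{\sigma_p}N\rceil$ items in the part
assigned to $p$. This number lies in $[0,0.3N]$. She gives $+1$ to all other padding.
Thus each padding item receives $-1$ from at most one third of the workers.

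\medskip\noindent\textbf{Step 3. The $g$-iteration follows \eqref{eq:perturbed}.}
We show by induction that the padding is labeled $+1$, that the twins $(j,\pm1)$ share
a label $y_j^t\in\{\pm1\}$, and that these labels satisfy \eqref{eq:perturbed}.
For $t=1$ this holds because the votes on $(j,b)$ sum to $2(X^\top\mathbf 1)_j$.

Suppose it holds at time $t$, and put $x_i=(Xy^t)_i$. Worker $(i,p,a)$ agrees with the
labeling on $1+\sigma_pX_{ij}y_j^t$ of the two twins of $j$. Her estimated accuracy is
therefore $\hw_{i,\sigma_p}$, where
\[
\hw_{i,\pm}=\frac{\lceil w_\pm N\rceil\pm x_i}{N},\qquad
|\hw_{i,\pm}-w_\pm|\le\frac{n+1}N .
\]
By \eqref{eq:regular} and \eqref{eq:small}, these accuracies lie in $[0.69,0.76]$, and
$g(\hw_{i,\pm})$ is within $1\%$ of $g(w_\pm)$. By \eqref{eq:balance}, all weights are
positive and the ratio of any two is less than $2$. So the padding keeps the label
$+1$, and no class other than $\pm1$ wins on any item.

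The weights do not depend on $a$, so the labels $ab$ cancel. On either twin of $j$,
the score of $+1$ minus the score of $-1$ is
\[
2\sum_iX_{ij}\big[(q+1)g(\hw_{i,+})-q\,g(\hw_{i,-})\big].
\]
Put $\Gamma=(q+1)g'(w_+)+q\,g'(w_-)\ge(2q+1)/\Lambda$. By Taylor's theorem and
\eqref{eq:balance}, the bracket equals $\Gamma(x_i+\xi_i)/N$ with
\[
|\xi_i|\le\Lambda^2\Big(1+\frac{(|x_i|+1)^2}{2N}\Big).
\]
For $i\in I_\ell$, row $i$ of $X$ has at most $4n_\ell$ nonzero entries, so
$|x_i|\le4n_\ell$. Using $n_\ell\ge\delta_\ell^{-4}$, \eqref{eq:sizes} and
$\delta_\ell\ge\delta/(\ell+2)^2$, we get
\[
\frac{|\xi_i|}{n_\ell}\le\Lambda^2\Big(\frac1{n_\ell}+\frac{13n_\ell}N\Big)
\le\Lambda^2\Big(\delta^3+\frac{13C_1\eta}\delta\Big)\delta_\ell\le\delta_\ell
\]
by the choice of $\delta$ and then $\eta$. This completes the induction.

\medskip\noindent\textbf{Step 4. Conclusion.}
The iteration stops, by Theorem~\ref{thm:upper} with $U=[0.6,0.8]$. Let $S$ consist of
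the twins of the items supplied by Proposition~\ref{prop:gear}. The theorem follows
from $7\delta\le\beta$, \eqref{eq:k} and \eqref{eq:sizes}. \qed

\subsection{Proof of Theorem~\ref{thm:noisy}}

Fix a sufficiently small $\delta\le\min\{\delta_0,0.01\}$ and then a large $K$. Let $k$
be the largest integer with $N3^{-k/2}\ge K$. Put $n_0=0$ and, for $1\le\ell\le k$,
\[
n_\ell=\lfloor N3^{-\ell/2}/10\rfloor,\qquad m_\ell=n_\ell+n_{\ell-1},\qquad
W_\ell=1/m_\ell .
\]
There are at most $N$ workers and at most $N$ items. For large $K$ we have
$m_\ell\ge n_\ell\ge\lfloor K3^{(k-\ell)/2}/10\rfloor\ge\delta_\ell^{-4}$. Also
$\rho_\ell=(n_{\ell+1}/n_\ell)^2=\frac13+O(\delta_\ell^4)$ and
$m_{\ell+1}\le2n_\ell\le2m_\ell$. So the parameters are admissible.

Use $X$ itself as the data matrix. Then $p_{ij}=(1+\bar X_{ij})/2\in[1/4,3/4]$.
A worker $i\in I_\ell$ has $r_i=n_\ell+n_{\ell-1}=1/W_\ell$, so \eqref{eq:binary} is
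\eqref{eq:perturbed} with $\xi^t=0$. By Proposition~\ref{prop:gear},
$T>3^k>N^2/(3K^2)$ with probability at least $0.99$. \qed

\section{Proof of Proposition~\ref{prop:gear}}\label{app:gear}

In this appendix all constants in $O(\cdot)$ are absolute. In particular they do not
depend on $\delta$, $k$, $\ell$ or $t$, and we take $\delta_0$ small in terms of them.
We write $\langle\cdot\rangle_I$ for the average over a finite set $I$, and
$\|\cdot\|_I$ for the root mean square. Let $\mathcal V$ be the span of
$\cos x,\sin x,\cos3x,\sin3x$. It is invariant under translation. The symbol
$\OV(\delta_\ell)$ denotes a member of $\mathcal V$ whose coefficients are
$O(\delta_\ell)$.

\subsection{Preparation}

\begin{lem}\label{lem:noise}
With probability at least $1-\delta$, every block $I\times J_\ell$ in \eqref{eq:mean}
satisfies, for all vectors $u$ and $v$,
\[
\big\|\langle(X_{ij}-\bar X_{ij})v_j\rangle_{j\in J_\ell}\big\|_I
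=O(\delta_\ell^2)\|v\|_{J_\ell},\qquad
\big\|\langle(X_{ij}-\bar X_{ij})u_i\rangle_{i\in I}\big\|_{J_\ell}
=O(\delta_\ell^2)\|u\|_I .
\]
\end{lem}

\begin{proof}
Let $Y$ be such a block of $X-\bar X$, of size $a\times b$. For Euclidean unit vectors
$u,v$, Hoeffding's inequality gives $\Pr(u^\top Yv>s)\le e^{-s^2/2}$. The two unit
spheres have $\frac14$-nets of sizes at most $9^a$ and $9^b$, and the operator norm of
$Y$ is at most twice the maximum of $u^\top Yv$ over these nets
\citep[Section 4.4]{Vershynin18}. Taking $s=3\sqrt{a+b}$ shows that the norm is at most
$6\sqrt{a+b}$, except with probability $e^{-2(a+b)}\le1/(2n_\ell)$. Both claims then
hold with the factor $6\sqrt{1/a+1/b}=O(\delta_\ell^2)$. There are at most two blocks
for each $\ell$, and $\sum_\ell1/n_\ell\le\delta$.
\end{proof}

From now on we assume this event, and the argument is deterministic.

Put $\chi_\psi(j)=\sign\sin(\alpha_j-\psi)$. We say that a labeling $y$ \emph{has angle
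$\psi\in\mathbb R$ on $J_\ell$} if it differs from $\chi_\psi$ on at most
$\delta_\ell n_\ell$ items of $J_\ell$. In that case, for $h\in\{1,3\}$ and every $\phi$,
\begin{equation}\label{eq:fourier}
\langle y_j\sin(h\alpha_j-\phi)\rangle_{J_\ell}
=\frac2{\pi h}\cos(h\psi-\phi)+O(\delta_\ell).
\end{equation}
Indeed, the main term is the mean of $\sign\sin(\alpha-\psi)\,\sin(h\alpha-\phi)$ over
the circle. The Riemann sum has error $O(1/n_\ell)$, and the exceptional items
contribute at most $2\delta_\ell$.

For the workers, there is $\gamma_\ell'=\gamma_\ell+O(1/m_\ell)$ such that, for all
$a,b$,
\begin{align}
\sqrt2\,\langle\sin(a-\phi_i)\rangle_{I_\ell}&=\sin a-\gamma_\ell'\cos a,
\label{eq:first}\\
2\,\langle\sin(a-\phi_i)\cos(b-\phi_i)\rangle_{I_\ell}
&=\sin(a-b)-\gamma_\ell'\cos(a+b).\label{eq:second}
\end{align}

The next lemma shows that a smooth perturbation of the scores only turns a wheel,
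and that a much smaller irregular perturbation does not destroy it.

\begin{lem}\label{lem:turn}
Let $p\in\mathcal V$ satisfy $|p|,|p'|\le1/40$, and put $f(x)=\sin x+p(x)$. Suppose
that $\|F_j-f(\alpha_j-\psi)\|_{J_\ell}=O(\delta_\ell^2)$. Then $\sign F$ has angle
$\psi+\Delta$ on $J_\ell$, where $|\Delta|\le1/30$ and $\Delta=-\lambda p(0)$ for some
$\lambda\in[0.97,1.03]$.
\end{lem}

\begin{proof}
On $[-1/30,1/30]$ the function $f$ changes sign and $0.974\le f'\le1.025$. Let $\Delta$
be its zero there. The mean value theorem gives the formula for $\Delta$.

Since $f(x+\pi)=-f(x)$, the function $f(x)-\sin(x-\Delta)$ vanishes on
$\Delta+\pi\mathbb Z$. Its derivative is at most $1/40+1/30$ in absolute value. The
distance from $x$ to $\Delta+\pi\mathbb Z$ is at most $\frac\pi2|\sin(x-\Delta)|$, so
\[
|f(x)-\sin(x-\Delta)|\le\tfrac12|\sin(x-\Delta)|.
\]
The items with $|\sin(\alpha_j-\psi-\Delta)|\le\delta_\ell/2$ form a fraction at most
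$\delta_\ell/2+2/n_\ell$ of $J_\ell$. Any other item with
$\sign F_j\ne\chi_{\psi+\Delta}(j)$ has $|F_j-f(\alpha_j-\psi)|\ge\delta_\ell/4$. By
Chebyshev's inequality, these form a fraction $O(\delta_\ell^2)$. The total is at most
$\delta_\ell$.
\end{proof}

\subsection{The motion of the wheels}

Given real angles $\psi_1,\dots,\psi_k$, define the \emph{lags}
\begin{equation}\label{eq:lags}
e_1=\arcsin\big(\tfrac1{10}\cos2\psi_1\big),\qquad
e_\ell=3\psi_{\ell-1}-\psi_\ell\ \ (2\le\ell\le k),\qquad e_{k+1}=0.
\end{equation}

\begin{lem}\label{lem:motion}
There is an absolute constant $A$ such that, for every sequence \eqref{eq:perturbed},
there are real numbers $\psi_\ell^t$ with the following properties. The labeling $y^t$
has angle $\psi_\ell^t$ on $J_\ell$, the initial angles satisfy
$|\psi_\ell^1|\le10^{-3}$, and the increments
$\Delta_\ell^t=\psi_\ell^{t+1}-\psi_\ell^t$ satisfy $|\Delta_\ell^t|\le1/30$ and
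\begin{equation}\label{eq:motion}
\Delta_\ell^t=\lambda_\ell^t\,\epsilon\,(\sin e_\ell^t-\sin e_{\ell+1}^t)+\zeta_\ell^t,
\qquad \lambda_\ell^t\in[0.97,1.03],\quad|\zeta_\ell^t|\le A\delta_\ell .
\end{equation}
\end{lem}

\begin{proof}
Throughout, terms involving the nonexistent levels $0$ and $k+1$ are omitted.

\emph{The majority vote.} For $j\in J_\ell$, let
$F_j=2\sqrt2\,(X^\top\mathbf 1)_j/m_\ell$. By Lemma~\ref{lem:noise} and
\eqref{eq:first}, $\|F_j-f(\alpha_j)\|_{J_\ell}=O(\delta_\ell^2)$, where
\[
f(x)=\sin x-\gamma_\ell\cos x
+3\epsilon\,\frac{m_{\ell+1}n_{\ell+1}}{m_\ell n_\ell}\sin3x+\OV(\delta_\ell).
\]
The fraction is at most $2$, and $\gamma_1+18\epsilon<1/40$. Lemma~\ref{lem:turn} with
$\psi=0$ gives angles with $|\psi_\ell^1|\le1.03\gamma_1+O(\delta)\le10^{-3}$.

\emph{The weights.} Suppose that $y^t$ has angles $\psi_1,\dots,\psi_k$. For
$i\in I_\ell$, put
\[
u_i=\frac{(Xy^t+\xi^t)_i}{n_\ell},\qquad
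\bar u_i=\frac1\pi\big[\cos(\psi_\ell-\phi_i)+\epsilon\cos(3\psi_{\ell-1}-\phi_i)\big].
\]
Lemma~\ref{lem:noise}, \eqref{eq:adm}, \eqref{eq:fourier} and the bound on $\xi^t$ give
$\|u-\bar u\|_{I_\ell}=O(\delta_\ell)$. In particular $\|u\|_{I_\ell}=O(1)$.

\emph{The new vote.} Multiply the score of $j\in J_\ell$ in \eqref{eq:perturbed} by
$4\pi/(W_\ell m_\ell n_\ell)$. The result is
\[
F_j=4\pi\Big[\langle X_{ij}u_i\rangle_{I_\ell}
+\rho_\ell\frac{n_\ell}{n_{\ell+1}}\langle X_{ij}u_i\rangle_{I_{\ell+1}}\Big].
\]
Replace $X$ by $\bar X$ here, keeping the true vector $u$. By Lemma~\ref{lem:noise},
$\|F_j-f(\alpha_j-\psi_\ell)\|_{J_\ell}=O(\delta_\ell^2)$, where
\[
f(x)=2\pi\Big[\langle u_i\sin(x+\psi_\ell-\phi_i)\rangle_{I_\ell}
+3\epsilon\rho_\ell\langle u_i\sin(3x+3\psi_\ell-\phi_i)\rangle_{I_{\ell+1}}\Big].
\]
This function belongs to $\mathcal V$ whatever $u$ is. Replacing $u$ by $\bar u$ and
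$\rho_\ell$ by $1/3$ changes it by $\OV(\delta_\ell)$. So \eqref{eq:second} gives
\[
f(x)=\sin x+P_\ell(x)+Q_\ell(x)+\OV(\delta_\ell),
\]
where
\[
P_\ell(x)=\begin{cases}-\gamma_1\cos(x+2\psi_1),&\ell=1,\\
\epsilon\sin(x-e_\ell),&\ell\ge2,\end{cases}
\qquad
Q_\ell(x)=\begin{cases}\epsilon\sin(3x+e_{\ell+1})+\epsilon^2\sin3x,&\ell<k,\\
0,&\ell=k.\end{cases}
\]
The function $p=f-\sin$ satisfies $|p|,|p'|\le5\epsilon+O(\delta)\le1/40$. By
\eqref{eq:lags}, in every case
$p(0)=-\epsilon(\sin e_\ell-\sin e_{\ell+1})+O(\delta_\ell)$. Lemma~\ref{lem:turn} now
supplies $\psi_\ell^{t+1}$ and \eqref{eq:motion}. The estimates used only that $y^t$ has
an angle on each level, so the constants do not grow with $t$.
\end{proof}

\begin{lem}[The gears do not slip]\label{lem:slip}
For all $t$ and $\ell$, $|e_\ell^t|\le1/8$.
\end{lem}

\begin{proof}
Define
\[
B_\ell=0.11+\frac{10A}\epsilon\sum_{s=2}^\ell\delta_s\quad(1\le\ell\le k),
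\qquad B_{k+1}=B_k.
\]
Since $\sum_s\delta_s\le\delta$, all these numbers are at most $1/8$. We prove
$|e_\ell^t|\le B_\ell$ by induction on $t$. For $\ell=1$ and $\ell=k+1$ it always holds,
by \eqref{eq:lags}. For $t=1$ it follows from $|\psi_\ell^1|\le10^{-3}$.

Suppose it holds at time $t$. As $\cos(1/8)>0.99$, the mean value theorem turns
\eqref{eq:motion} into
\[
\Delta_\ell^t=c_\ell(e_\ell^t-e_{\ell+1}^t)+\zeta_\ell^t,
\qquad0.95\epsilon\le c_\ell\le1.05\epsilon .
\]
For $2\le\ell\le k$ we have $e_\ell^{t+1}=e_\ell^t+3\Delta_{\ell-1}^t-\Delta_\ell^t$, so
\[
e_\ell^{t+1}=(1-3c_{\ell-1}-c_\ell)e_\ell^t+3c_{\ell-1}e_{\ell-1}^t+c_\ell e_{\ell+1}^t
+3\zeta_{\ell-1}^t-\zeta_\ell^t .
\]
The three coefficients are nonnegative and sum to one. Using
$\delta_{\ell\pm1}\le2\delta_\ell$, we conclude that
\begin{align*}
|e_\ell^{t+1}|
&\le B_\ell-3c_{\ell-1}(B_\ell-B_{\ell-1})+c_\ell(B_{\ell+1}-B_\ell)+7A\delta_\ell\\
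&\le B_\ell+(-28.5+21+7)A\delta_\ell\le B_\ell. \qedhere
\end{align*}
\end{proof}

\subsection{Completing the proof}

\noindent\textbf{Step 1. The first wheel is slow.}
By telescoping and Lemma~\ref{lem:slip},
\[
\big|\psi_1^t-3^{1-k}\psi_k^t\big|
=\Big|\sum_{\ell=2}^k3^{1-\ell}e_\ell^t\Big|\le\frac1{16}.
\]
Lemma~\ref{lem:motion} gives $|\psi_k^t|\le t/30$. Therefore
\begin{equation}\label{eq:slow}
|\psi_1^t|\le\frac1{16}+\frac1{10}<\frac16\qquad\text{for all }t\le3^k.
\end{equation}

\medskip\noindent\textbf{Step 2. The train cannot stop until the first wheel has turned.}
Suppose that $y^{T+1}=y^T$. On $J_\ell$ this labeling has both the angle $\psi_\ell^T$ and
the angle $\psi_\ell^{T+1}$. The two corresponding labelings $\chi$ differ on a fraction
$|\Delta_\ell^T|/\pi+O(1/n_\ell)$ of $J_\ell$, and this fraction is at most
$2\delta_\ell$. Hence $\Delta_\ell^T=O(\delta_\ell)$, and \eqref{eq:motion} yields
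\[
\sin e_\ell^T-\sin e_{\ell+1}^T=O(\delta_\ell)\qquad(1\le\ell\le k).
\]
Summing over $\ell$ gives $\frac1{10}\cos2\psi_1^T=\sin e_1^T=O(\delta)$. Let
$\psi^*\in[-\pi,\pi]$ be congruent to $\psi_1^T$ modulo $2\pi$. Since $\cos1.4>0$ and
$\delta$ is small, $|\psi^*|\ge0.7$.

\medskip\noindent\textbf{Step 3. The set $S$.}
If $\psi^*>0$, let $S_0$ consist of the items of $J_1$ with $\alpha_j\in(1/6,0.7)$ modulo
$\pi$. If $\psi^*<0$, use $(-0.7,-1/6)$ instead. Then $|S_0|\ge0.16\,n_1$. On $S_0$ we have
$\chi_\psi=\chi_0$ for every $|\psi|\le1/6$, and $\chi_{\psi^*}=-\chi_0$.

Remove from $S_0$ the items where $y^1\ne\chi_0$ or $y^T\ne-\chi_0$, and call the rest
$S$. At most $2\delta n_1$ items are removed, so $|S|\ge n_1/7$. By construction
$y^T=-y^1$ on $S$. For $t\le3^k$, \eqref{eq:slow} shows that $y^t$ differs from $\chi_0$,
and hence from $y^1$, on at most $\delta n_1\le7\delta|S|$ items of $S$. As $7\delta<1$,
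this also gives $T>3^k$. \qed

\end{document}
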